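\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Limits to Kolmogorov's exponential bound]{Second-Order Limits to
Kolmogorov's Exponential Bound for Arbitrary Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Empirical distribution; Moderate deviations; Stopping time; Lower bound.}
\subjclass{60F10, 62G30, 62C20}

\begin{abstract}
We study estimators $G$ of a continuous distribution function $F$ on $[0,1]$,
built from $n$ i.i.d.\ observations, that obey Kolmogorov's bound
$$
\PP\big(\sup_t|G(t)-F(t)|>\ep\big)\le Ce^{-\gamma n\ep^2}
$$
for all such $F$ and all $\ep>0$. For fixed $C>2$ the largest possible $\gamma$
is $2+(4+o(1))\sqrt{\log(C/2)/n}$. Our main result concerns the estimators that
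obey the bound with this $C$ and $\gamma=2$. For $\ep_n=\ep n^{-\alpha}$,
$\alpha\in(0,\frac14)$, their least worst-case probability of an error above
$\ep_n$ is
$$
\exp\Big(-ng(\ep_n)-\big(\tfrac83+o(1)\big)\ep_n^2
\sqrt{2\min\big(\alpha,\tfrac14-\alpha\big)\,n\log n}\Big),
$$
where $g$ is the large deviation rate of the Kolmogorov--Smirnov statistic.
\end{abstract}
\maketitle

\section{\bf Introduction}

Suppose that $\xi_1,\dots,\xi_n$ are independent observations from a continuous
distribution function $F$ on $[0,1]$. Write $F_n$ for their empirical
distribution function and $\|\cdot\|$ for the uniform norm. Using an exponential
martingale and a stopping time, Liptser (2009), \cite{Lip}, derived Kolmogorov's
bound $\PP(\|F_n-F\|\ge\ep)\le2e^{-n\delta_\ep}$ with $\delta_\ep$ of order
$\ep^3$. He then showed that on the scale $\ep n^{-\alpha}$,
$0<\alpha<\frac12$, the logarithm of the deviation probability on $[0,T]$, with
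$T$ close to $1$, is asymptotic to $-2\ep^2n^{1-2\alpha}$. He left open whether
his exponential bound is best possible.

For $F_n$ itself the best exponent is known. Dvoretzky, Kiefer and Wolfowitz
(1956), \cite{DKW}, obtained $\delta_\ep=2\ep^2$, and Massart (1990), \cite{Mas},
obtained it with the constant $2$. Set
\begin{equation}\label{eq:K}
K(q,v)=q\log\frac{q}{q+v}+(1-q)\log\frac{1-q}{1-q-v},\qquad
g(\ep)=\min_{q}K(q,\ep),
\end{equation}
with $K=\infty$ if $q+v\notin(0,1)$. Theorem 1 of Reeve (2024), \cite{Ree}, gives
\begin{equation}\label{eq:Reeve}
\PP(\|F_n-F\|>\ep)\le2e^{-ng(\ep)},\qquad g(\ep)\ge2\ep^2+\tfrac49\ep^4,
\end{equation}
and $g$ is the exact large deviation rate (Abrahamson (1967), \cite{Abr}).

What can still be changed is the estimator. By an \emph{estimator} we mean any
measurable, possibly randomized, function $G$ of the sample with values in the
Skorokhod space $\mathbb D_{[0,1]}$. Put
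$$
R_n(G,\ep)=\sup_{F\text{ continuous}}\PP_F\big(\|G-F\|>\ep\big).
$$
On the scale $n^{-1/2}$ the estimator $F_n$ is asymptotically minimax
\cite{DKW}. For the expected uniform error, the best invariant estimator and its
minimaxity are treated in \cite{FGP,YP}. For fixed $\ep$, Bahadur's argument
\cite{Bah,KK} shows that no consistent estimator has a larger rate than $g(\ep)$;
see \cite{PS} for minimax theory on the logarithmic scale. These results do not
say how much can be gained beyond the leading term.

The essential feature of Kolmogorov's bound is that one estimator satisfies it at
all levels at once. We keep this requirement and fix a constant $C>2$. Let
$\gamma_n(C)$ be the supremum of those $\gamma$ for which some estimator has
$R_n(G,\ep)\le Ce^{-\gamma n\ep^2}$ for all $\ep>0$. We first show that
\begin{equation}\label{eq:gamma}
\gamma_n(C)=2+(4+o(1))\sqrt{\frac{\log(C/2)}{n}}.
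\end{equation}
The bound \eqref{eq:Reeve} gives $\frac43$ in place of $4$.

Our main result determines how much an estimator can gain at one prescribed level
while keeping the bound with $\gamma=2$ at every level. Let
\begin{equation}\label{eq:class}
\mathscr K_n=\big\{G:\ R_n(G,\eta)\le Ce^{-2n\eta^2}\text{ for all }\eta>0\big\},
\end{equation}
let $\ep_n=\ep n^{-\alpha}$ with $\ep>0$ fixed, and define the gain $S_n$ by
$$
\inf_{G\in\mathscr K_n}R_n(G,\ep_n)=\exp\big(-ng(\ep_n)-S_n\big).
$$
We prove that for every $\alpha\in(0,\frac14)$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{S_n}{n^{\frac12-2\alpha}\sqrt{\log n}}
=\frac83\,\ep^2\sqrt{2\min\Big(\alpha,\frac14-\alpha\Big)}.
\end{equation}
The corresponding gain of $F_n$ is $O(\log n)$, by \eqref{eq:crude} below. So
$F_n$ is beaten by a stretched exponential factor. The estimator that achieves
this depends on $\ep_n$, but it retains the first inequality of
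\eqref{eq:Reeve} at all levels, with $2+o(1)$ in place of $2$. We also show that
$S_n$ is bounded for $\alpha\in[\frac14,\frac12)$, and has exact order $\sqrt n$
for $\alpha=0$, $\ep<1$. We do not find the constant for $\alpha=0$, and we do not
treat $C=2$.

The kink in \eqref{eq:main} at $\alpha=\frac18$ arises as follows. To gain at the
level $\ep_n$, an estimator must be biased on a range of quantiles of width about
$n^{-1/4}$. This bias is most costly at a much smaller level, about
$n^{\alpha-1/2}$, where an excursion of $F_n-F$ lasts about $n^{-2\alpha}$. The
biased range has room for one excursion if $\alpha<\frac18$, and for many if
$\alpha>\frac18$. Lower bounds on one risk under a constraint on another appear in
Brown and Low (1996), \cite{BL}. Conflicts between confidence levels were studied
for mean estimation in \cite{DLLO}.

Section \ref{sec-2} collects martingale and local estimates. Formulas
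\eqref{eq:gamma} and \eqref{eq:main} are proved in Sections \ref{sec-3} and
\ref{sec-4}. The Appendix reduces arbitrary estimators to functions of $F_n$.

\section{\bf Stopping times and local estimates}\label{sec-2}

For an estimator $\varphi(F_n)$ the law of the error does not depend on $F$.
Unless another $F$ is named, we therefore take $F(t)=t$, and we denote the order
statistics by $U_1<\dots<U_n$, with $U_{n+1}=1$. Throughout, $x=q-\frac12$. The
reflection $t\mapsto1-t$ turns $\{U_j<q-v\}$ into $\{U_{n-j+1}>1-q+v\}$, and
$K(q,-v)=K(1-q,v)$. Thus each one-sided estimate below has a mirror image.

\subsection{The Function $\pmb K$}
Let $f(y)=4/(1-4y^2)=4+16y^2+64y^4+\cdots$. Differentiating \eqref{eq:K} in $v$
gives
\begin{equation}\label{eq:int}
K(q,v)=v^2\int_0^1sf(x+vs)\,ds.
\end{equation}
The density $2s$ on $[0,1]$ has mean $\frac23$ and variance $\frac1{18}$, and
$f(y)-16y^2$ is convex. Put $y=x+\frac23v$. Jensen's inequality gives
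\begin{equation}\label{eq:Jensen}
K(q,v)\ge\frac{2v^2}{1-4y^2}+\frac49v^4\ge2v^2+8v^2y^2+\frac49v^4.
\end{equation}
Without the quartic term the first inequality is in \cite{Mas}. For
$|x|+|v|\le\frac14$, \eqref{eq:int} also gives
\begin{equation}\label{eq:exp}
K(q,v)=2v^2+8v^2y^2+\tfrac49v^4+O\big(v^2(|x|+|v|)^4\big).
\end{equation}
For $v>0$,
\begin{equation}\label{eq:der}
\partial_vK=vf(x+v)\ge4v,\qquad \partial_q^2K\ge16v^2,
\end{equation}
and both bounds are asymptotic equalities as $x,v\to0$.

For $0<\ep<1$ the strictly convex function $K(\cdot,\ep)$ has slope $-\infty$ at
$0$, tends to $\infty$ at $1-\ep$, and has positive slope where $x\ge0$. It
therefore has a unique minimizer $q_\ep\in(0,\min(\frac12,1-\ep))$. By
\eqref{eq:Jensen} and \eqref{eq:exp}, as $\ep\to0$,
\begin{equation}\label{eq:g}
g(\ep)=2\ep^2+\tfrac49\ep^4+O(\ep^6),\qquad q_\ep=\tfrac12-\tfrac23\ep+O(\ep^2).
\end{equation}
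We shall also use the standard binomial bounds: for $q=j/n$ and $v>0$,
\begin{equation}\label{eq:crude}
(n+1)^{-1}e^{-nK(q,v)}\le\PP(U_{j+1}>q+v)\le e^{-nK(q,v)}.
\end{equation}

\subsection{An Exponential Martingale}
The martingale and the concavity argument in the next lemma are Reeve's
\cite{Ree}. Part {\bf(i)} with slope $1$ gives \eqref{eq:Reeve}.

\begin{lemma}\label{lem-mart}
{\bf(i)} If $\ell$ is affine with slope $a>0$, and $\ell(q)>q$ on $[0,1]$, then
$$
\PP\big(t>\ell(F_n(t))\text{ for some }t\big)\le
\exp\Big(-n\inf_qK(q,\ell(q)-q)\Big).
$$
{\bf(ii)} As $B\downarrow1$, uniformly in $n$,
$$
\PP\Big(U_k\le\frac{kB}{n+1},\ k=1,\dots,n\Big)\ge(2-o(1))(B-1).
$$
\end{lemma}

\begin{proof}
For $\lambda>0$ the process
$$
Z_t=\prod_{k=1}^n\frac{1+\lambda I_{\{\xi_k>t\}}/(1-t)}{1+\lambda},\qquad 0\le t<1,
$$
is a product of independent positive martingales, and $Z_0=1$. Put
$H(s)=1/\log(1+\lambda/s)$. Stopping $Z$ when it reaches $e^\rho$, we get
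\begin{equation}\label{eq:Ville}
\PP\Big(n[1-F_n(t)]\ge[n\log(1+\lambda)+\rho]H(1-t)\text{ for some }t<1\Big)
\le e^{-\rho}.
\end{equation}
The function $\lambda H(s)=\int_0^1s^{1-r}(s+\lambda)^r\,dr$ is concave. Hence
\eqref{eq:Ville} remains true when $H$ is replaced by any of its tangents. Note
that $H'(s)=\lambda H(s)^2/[s(s+\lambda)]$.

{\bf(i)} If $\ell(0)\ge1$, the event is empty. Otherwise $K(q,\ell(q)-q)$ has
slope $-\infty$ at $q=0$ and tends to $\infty$ as $\ell(q)\uparrow1$. So it has an
interior minimizer $q$. With $u=\ell(q)$ and $\theta=\log\frac{u(1-q)}{q(1-u)}$,
stationarity reads $a=\theta u(1-u)/(u-q)$. Take $\lambda=(u-q)/q$ and
$\rho=nK(q,u-q)$. Then $H(1-u)=1/\theta$ and $n\log(1+\lambda)+\rho=n(1-q)\theta$.
With the tangent at $s=1-u$, the inequality in \eqref{eq:Ville} becomes
$1-F_n(t)\ge1-q+(u-t)/a$, that is, $t\ge\ell(F_n(t))$.

{\bf(ii)} Define $\lambda$ by $B=(1+\lambda)\log(1+\lambda)/\lambda$, so that
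$\lambda\sim2(B-1)$. Take $\rho=\log(1+\lambda)$ and the tangent at $s=1$. The
inequality in \eqref{eq:Ville} becomes $n[1-F_n(t)]\ge(n+1)(1-t/B)$. It holds at
$t=kB/(n+1)$ whenever $U_k>t$. So the required probability is at least
$\lambda/(1+\lambda)$.
\end{proof}

\subsection{Location of the Maximum}
Let $J$ be the a.s.\ unique index $j\in\{0,\dots,n-1\}$ that maximizes
$U_{j+1}-j/n$. Its law was studied by Birnbaum and Pyke (1958), \cite{BP}. For
real $v$ put
$$
T_j(v)=\PP(J=j,\ U_{j+1}>j/n+v).
$$
This function is nonincreasing. The events for different $j$ are disjoint, even if
$v$ varies with $j$.

\begin{lemma}\label{lem-loc}
Let $q=j/n\to\frac12$, $0<v\to0$ and $nv^2\to\infty$. Then
\begin{itemize}
\item[{\bf(i)}] $\PP(U_{j+1}>q+v)\asymp(\sqrt n\,v)^{-1}e^{-nK(q,v)}$;
\item[{\bf(ii)}] $T_j(v)\ge(1-o(1))\sqrt{8/(\pi n)}\;v\,e^{-nK(q,v)}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Stirling's formula,
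$$
\beta(u):=\binom nju^j(1-u)^{n-j}=(1+o(1))\sqrt{\frac2{\pi n}}\,e^{-nK(q,u-q)}.
$$
The density of $U_{j+1}$ is $n(1-q)\beta(u)/(1-u)$. Fix $M$ and consider
$u=q+v+s/(4nv)$, $0\le s\le M$. Here $u-q\sim v$, and
$\beta(u)\sim e^{-s}\beta(q+v)$ by \eqref{eq:der}. So $U_{j+1}$ falls in this range
with probability
\begin{equation}\label{eq:range}
\big(1-e^{-M}+o(1)\big)\,\beta(q+v)/(4v).
\end{equation}

{\bf(i)} The lower bound follows from \eqref{eq:range}. For the upper bound, write
the probability as $\sum_{i\le j}\binom niu^i(1-u)^{n-i}$ with $u=q+v$. The ratio
of each term to the next is at most $\frac{q(1-u)}{(1-q)u}\le1-v$. So the sum is at
most $\beta(q+v)/v$.

{\bf(ii)} Condition on $U_{j+1}=u$ in the above range. The points on the two sides
of $u$ form independent uniform samples. The event $J=j$ says that, for every $k$,
the $k$th point to the left of $u$ is at distance at least $k/n$ from $u$, and the
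$k$th point to the right is at distance at most $k/n$.

Daniels' theorem \cite{Dan} states that a uniform empirical distribution function
stays below the line $At$, $A\ge1$, with probability $1-1/A$. So the left condition
has probability $1-q/u\sim2v$. For the right condition apply Lemma
\ref{lem-mart}{\bf(ii)} to $n-j-1$ points, with $B=(1-q)/(1-u)$. Since $B-1\sim2v$,
its probability is at least $(4-o(1))v$. Multiply \eqref{eq:range} by
$(8-o(1))v^2$ and let $M\to\infty$.
\end{proof}

Since the lemma holds along arbitrary sequences, it holds uniformly over the
ranges of $(j,v)$ used below.

\subsection{Arbitrary Estimators}
For $c=(c_1,\dots,c_{n-1})\in[0,1]^{n-1}$ set
$$
\Pi(c,\eta)=\PP\big(U_{j+1}>c_j+\eta\ \text{ or }\ U_j<c_j-\eta\
\text{ for some }1\le j\le n-1\big).
$$
Theorem \ref{theo-A} (Appendix) states that for every estimator $G$, all levels
$\eta_1,\eta_2>0$ and all weights $w_1,w_2\ge0$,
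\begin{equation}\label{eq:red}
w_1R_n(G,\eta_1)+w_2R_n(G,\eta_2)\ge
\inf_c\big\{w_1\Pi(c,\eta_1)+w_2\Pi(c,\eta_2)\big\}.
\end{equation}

\section{\bf The best exponent in the Kolmogorov bound}\label{sec-3}

We begin with shrinkage towards $\frac12$, in the manner of Hodges and Lehmann
(1950), \cite{HL}.

\begin{lemma}\label{lem-lin}
Let $G^b=(1-b)F_n+b/2$, $0\le b<1$. For all $n$, $\ep>0$ and $\tau\ge0$,
$$
R_n(G^b,\ep)\le2\exp\Big(-\frac{2n(1+\tau)}{(1-2b/3)^2}
\Big[\ep^2-\frac{(1+\tau)b^2}4\Big]+\frac94n\tau^2\Big).
$$
\end{lemma}

\begin{proof}
For $\ep\le b/2$ the bound is trivial. For $\ep>b/2$, Lemma
\ref{lem-mart}{\bf(i)} and reflection give
\begin{equation}\label{eq:lin}
R_n(G^b,\ep)\le2\exp\Big(-n\inf_qK(q,\ep-bx)\Big).
\end{equation}
Let $v=\ep-bx$, $y=x+\frac23v$ and $z=2y/\sqrt{1+\tau}$. We may assume that
$K(q,v)<\infty$, so that $|y|<\frac12$. We have
$\frac49v^4\ge2\tau v^2-\frac94\tau^2$. Comparison of power series gives
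$\frac1{1-4y^2}+\tau\ge\frac{1+\tau}{1-z^2}$. Hence, by \eqref{eq:Jensen},
$$
K(q,v)\ge\frac{2(1+\tau)v^2}{1-z^2}-\frac94\tau^2.
$$
Now $(1-2b/3)v=\ep-by=\ep-b'z$ with $b'=\frac b2\sqrt{1+\tau}$, and
$(\ep-b'z)^2\ge(1-z^2)(\ep^2-b'^2)$. Substitute these in \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{lem-one}
Let $\eta=\eta_n$ satisfy $n\eta^2\to\infty$ and $n\eta^4=O(1)$. Then
$$
\inf_GR_n(G,\eta)\ge(2-o(1))\exp(-2n\eta^2-4n\eta^4).
$$
\end{lemma}

\begin{proof}
By \eqref{eq:red} it suffices to bound $\Pi(c,\eta)$ uniformly in $c$. Let $p^+$ be
the probability that $U_{j+1}>c_j+\eta$ for some $j$, and $p^-$ the probability
that $U_j<c_j-\eta$ for some $j$. The first event is increasing in the independent
observations and the second is decreasing. By Harris' inequality \cite{Har} they
are negatively correlated, so $\Pi(c,\eta)\ge1-e^{-p^+-p^-}$. With $h_j=c_j-j/n$,
$$
p^++p^-\ge\sum_j\big[T_j(\eta+h_j)+T_{n-j}(\eta-h_j)\big].
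$$

Fix $M$ and take $q=j/n$ with $|x|\le M/(\sqrt n\,\eta)$. Put
$z=4n\eta(h_j+\frac83\eta^2x)$. If $|z|\le1$, then $h_j=O(1/(n\eta))$, and
\eqref{eq:exp} gives
$$
nK(q,\eta+h_j)=2n\eta^2+4n\eta^4+8n\eta^2x^2+z+o(1).
$$
The same formula with $-z$ holds for $nK(1-q,\eta-h_j)$. By Lemma
\ref{lem-loc}{\bf(ii)}, the $j$th summand is at least
$(1-o(1))(e^{-z}+e^z)\sigma_j\ge(2-o(1))\sigma_j$, where
$$
\sigma_j=\sqrt{8/(\pi n)}\;\eta\,\exp(-2n\eta^2-4n\eta^4-8n\eta^2x^2).
$$
If $|z|>1$, compare with $z=\pm1$. By monotonicity, one of the two terms is
already at least $(e-o(1))\sigma_j$.

Finally, $e^{2n\eta^2+4n\eta^4}\sum_j\sigma_j$ is a Riemann sum that converges to
$\sqrt{8/\pi}\int_{-M}^Me^{-8s^2}ds$. This tends to $1$ as $M\to\infty$.
\end{proof}

\begin{theorem}
For every fixed $C>2$, formula \eqref{eq:gamma} holds.
\end{theorem}

\begin{proof}
Write $L=\log(C/2)$. Lemma \ref{lem-lin} with $b=6\tau$ gives, for all $\ep>0$,
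$$
R_n(G^b,\ep)\le2e^{(81/4+O(\tau))n\tau^2}e^{-\gamma n\ep^2},\qquad
\gamma=\frac{2(1+\tau)}{(1-4\tau)^2}=2+18\tau+O(\tau^2).
$$
The prefactor does not depend on $\ep$, and it equals $C$ for some
$\tau\sim\frac29\sqrt{L/n}$. Hence $\gamma_n(C)\ge2+(4-o(1))\sqrt{L/n}$.

Conversely, let an estimator satisfy the bound with exponent $\gamma$. Apply Lemma
\ref{lem-one} with $4n\eta^4=L$. It yields $(\gamma-2)n\eta^2\le2L+o(1)$, while
$n\eta^2=\frac12\sqrt{nL}$.
\end{proof}

\section{\bf The proof of (\ref{eq:main})}\label{sec-4}

\begin{theorem}
Fix $C>2$, $\ep>0$ and $\alpha\in[0,\frac12)$, and let $\ep_n=\ep n^{-\alpha}$.
\begin{itemize}
\item[{\bf(i)}] If $0<\alpha<\frac14$, then \eqref{eq:main} holds. Moreover, the
gain $(1-o(1))S_n$ is achieved by estimators $G_n$ such that, uniformly in $\eta>0$,
\begin{equation}\label{eq:keep}
R_n(G_n,\eta)\le(2+o(1))e^{-ng(\eta)}.
\end{equation}
\item[{\bf(ii)}] If $\frac14\le\alpha<\frac12$, then $S_n=O(1)$.
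\item[{\bf(iii)}] If $\alpha=0$ and $\ep<1$, then $S_n\asymp\sqrt n$.
\end{itemize}
\end{theorem}

In Sections \ref{sec-low}--\ref{sec-all} we prove {\bf(i)}. Set
$$
m=\min\big(\alpha,\tfrac14-\alpha\big),\qquad d=\tfrac23\ep_n,\qquad
q_*=q_{\ep_n},\qquad h(\mu)=d\sqrt{\frac{2\mu\log n}n}\quad(\mu>0).
$$
Then \eqref{eq:main} says that $S_n\sim4n\ep_nh(m)$. By \eqref{eq:g},
$q_*=\frac12-(1+o(1))d$. For $h=h(\mu)$ with $\mu$ fixed, $\alpha<\frac14$ implies
\begin{equation}\label{eq:scales}
n^{-1/4}\log n=o(d),\qquad h=o(\ep_n^3),\qquad
\log n+\ep_n^2\sqrt n=o(n\ep_nh).
\end{equation}
Both halves of the proof rest on the identity
\begin{equation}\label{eq:max}
\max_{\zeta}\big(4n\zeta h-8n\zeta^2d^2\big)=\frac{nh^2}{2d^2}=\mu\log n.
\end{equation}
The maximum is attained at $\zeta=h/(4d^2)=n^{\alpha-\frac12+o(1)}=o(d)$.

\subsection{No Estimator Gains More}\label{sec-low}
Fix $m<\mu<\mu'$. Suppose that for infinitely many $n$ some $G\in\mathscr K_n$ has
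$$
R_n(G,\ep_n)\le r_n:=\exp\big(-ng(\ep_n)-4n\ep_nh(\mu')\big).
$$
Put $h=h(\mu)$, $\zeta=h/(4d^2)$ and $\eta=\zeta+h$. Apply \eqref{eq:red} at the
levels $\ep_n,\eta$ with the weights $1/r_n$ and $e^{2n\eta^2}/C$. It provides a
vector $c$ with
\begin{equation}\label{eq:two}
\Pi(c,\ep_n)\le3r_n,\qquad \Pi(c,\eta)\le3Ce^{-2n\eta^2}.
\end{equation}

Let $\mathcal I$ be the set of $j$ with $|j/n-q_*|\le n^{-1/4}$. For $q=j/n$,
$j\in\mathcal I$, we have by \eqref{eq:der}
$$
K(q,\ep_n+h)\le g(\ep_n)+O(\ep_n^2n^{-1/2})+(4+o(1))\ep_nh.
$$
If $c_j\le q+h$ for such a $j$, then \eqref{eq:crude} and \eqref{eq:scales} give
$$
\Pi(c,\ep_n)\ge\exp\big(-ng(\ep_n)-(4+o(1))n\ep_nh\big).
$$
Since $\mu<\mu'$, this contradicts \eqref{eq:two} for large $n$. Thus
$c_j>j/n+h$ for all $j\in\mathcal I$, and consequently
$$
\Pi(c,\eta)\ge\PP\big(U_j<j/n-\zeta\text{ for some }j\in\mathcal I\big).
$$

By \eqref{eq:exp}, $K(j/n,-\zeta)=2\zeta^2+(8+o(1))\zeta^2d^2$ uniformly on
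$\mathcal I$. We bound the last probability in two ways, using the mirror image of
Lemma \ref{lem-loc}. Part {\bf(i)}, for a single index, gives a prefactor of order
$(\sqrt n\,\zeta)^{-1}=n^{-\alpha+o(1)}$. Part {\bf(ii)}, summed over $\mathcal I$,
gives one of order $n^{3/4}n^{-1/2}\zeta=n^{\alpha-1/4+o(1)}$. The larger of the
two is $n^{-m+o(1)}$. Since $\eta^2\ge\zeta^2+2\zeta h$, we obtain from
\eqref{eq:max}
$$
e^{2n\eta^2}\Pi(c,\eta)\ge n^{-m+o(1)}
\exp\big(4n\zeta h-(8+o(1))n\zeta^2d^2\big)=n^{\mu-m+o(1)}\to\infty.
$$
This contradicts \eqref{eq:two}. As $\mu'>m$ was arbitrary,
$S_n\le(1+o(1))4n\ep_nh(m)$.

\subsection{An Estimator That Achieves the Gain}
Fix $0<\mu<m$ and put
$$
h=h(\mu),\qquad w=n^{-1/4}\log n,\qquad W=[q_*-w,q_*+w].
$$
For large $n$ we have $W\subset(0,\frac12)$. Define
$$
G_n=\varphi(F_n),\qquad \varphi(q)=q+hI_{\{q\in W\}}-hI_{\{1-q\in W\}}.
$$
Since $\varphi(1-q)=1-\varphi(q)$, reflection and \eqref{eq:crude} give
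$$
R_n(G_n,\ep_n)\le2\sum_{q=j/n}\exp\big(-nK(q,\ep_n+\varphi(q)-q)\big).
$$
By \eqref{eq:der}, for large $n$,
$$
K(q,\ep_n+\varphi(q)-q)-g(\ep_n)\ge
\begin{cases}
4\ep_nh,& q\in W,\\
8\ep_n^4-5\ep_nh,&1-q\in W,\\
8\ep_n^2w^2,&\text{otherwise}.
\end{cases}
$$
In the second case we used $|q-q_*|\sim2d>\ep_n$. All three expressions are
eventually at least $4\ep_nh$, because $h=o(\ep_n^3)$ and $h=o(\ep_nw^2)$. Hence, by
\eqref{eq:scales},
\begin{equation}\label{eq:gain}
R_n(G_n,\ep_n)\le\exp\big(-ng(\ep_n)-(4-o(1))n\ep_nh(\mu)\big).
\end{equation}

\subsection{The Same Estimator at All Other Levels}\label{sec-all}
We verify \eqref{eq:keep} in three ranges of $\eta$. In the first two,
$n\eta^4\to0$ uniformly, so that $ng(\eta)=2n\eta^2+o(1)$.

\smallskip
\noindent{\it Range 1: $\sqrt n\,\eta\le n^\alpha/\log n$.}
Since $\|G_n-F_n\|\le h$, \eqref{eq:Reeve} gives
$R_n(G_n,\eta)\le2e^{-2n\eta^2+4n\eta h}$. (For $\eta\le h$ this is trivial.) Here
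$n\eta h=O(1/\sqrt{\log n})$, and \eqref{eq:keep} follows.

\smallskip
Outside Range 1 we have $h=o(\eta)$. Put $\zeta=\eta-h$ and
$$
E=\big\{F_n(t)\in W\text{ and }F_n(t)-t>\zeta\text{ for some }t\big\}.
$$
If $\|G_n-F\|>\eta\ge\|F_n-F\|$, then $E$ or its mirror image occurs. So it
suffices to prove that $\PP(E)\le o(1)e^{-ng(\eta)}$ uniformly.

\smallskip
\noindent{\it Range 2: $n^\alpha/\log n<\sqrt n\,\eta\le n^\alpha\log n$.}
If $E$ occurs with $F_n(t)=q$, then $F_n(q-\zeta)\ge q$. So $F_n(s)-s\ge\zeta$ for
some $s\in W-\zeta$. Cover $W-\zeta$ by $O(1+w/\Delta)$ intervals of length
$\Delta=1/(n\eta^2)$. Since $w$, $\eta$ and $\Delta$ are all $o(d)$, every point of
these intervals equals $\frac12-(1+o(1))d$.

For one such interval $[t_0,t_1]$ define the stopping time
$$
\vartheta=\inf\{s\in[t_0,t_1]:F_n(s)-s\ge\zeta\},\qquad\inf(\varnothing)=\infty.
$$
On $\{\vartheta<\infty\}$, given the past, the number of observations in
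$(\vartheta,t_1]$ is binomial. The conditional mean of $F_n(t_1)-t_1$ is
$$
[F_n(\vartheta)-\vartheta]\frac{1-t_1}{1-\vartheta}\ge\zeta(1-2\Delta).
$$
With probability at least $\frac12$, a binomial variable is not smaller than the
integer part of its mean \cite{KB}. Therefore
$$
\PP(\vartheta<\infty)\le2\PP\big(F_n(t_1)-t_1\ge\zeta'\big),\qquad
\zeta'=\zeta(1-2\Delta)-1/n.
$$
Here $\zeta'\sim\eta$ and $2n\zeta'^2\ge2n\eta^2-4n\eta h-O(1)$. Apply the mirror
image of Lemma \ref{lem-loc}{\bf(i)} and \eqref{eq:Jensen}, and sum over the
intervals:
$$
e^{2n\eta^2}\PP(E)\le O\Big(\frac1{\sqrt n\,\eta}+w\sqrt n\,\eta\Big)
\exp\big(4n\eta h-(8-o(1))n\eta^2d^2\big).
$$
The prefactor is at most $n^{-m+o(1)}$. By \eqref{eq:max}, the exponential is at
most $n^{\mu+o(1)}$. The product tends to $0$ because $\mu<m$.

\smallskip
\noindent{\it Range 3: $\sqrt n\,\eta>n^\alpha\log n$.}
By \eqref{eq:crude}, $\PP(E)\le\sum e^{-nK(q,-\zeta)}$, where the sum is over
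$q=j/n\in W$ with $q>\zeta$. We may thus assume $0.9\eta\le\zeta<\frac12$. Let
$f_1=f-4$. For $q$ in the sum we have $x<0$, and so
$f_1(x-\zeta s)\ge16x^2+f_1(\zeta s)$. By \eqref{eq:int} and Jensen's inequality,
$$
K(q,-\zeta)\ge2\zeta^2+8\zeta^2x^2+\tfrac12\zeta^2f_1\big(\tfrac23\zeta\big).
$$
Since $f_1(0.6\eta)\ge1.44f_1(\eta/2)$ and $0.81\cdot1.44>1$, the last term is at
least
$$
\tfrac12\eta^2f_1(\eta/2)\ge K\big(\tfrac{1-\eta}2,\eta\big)-2\eta^2
\ge g(\eta)-2\eta^2.
$$
Also $|x|\sim d$. Consequently, for large $n$,
$$
\PP(E)\le(n+1)\,e^{-ng(\eta)}\exp\big(4n\eta h-6n\eta^2d^2\big).
$$
In this range $h=o(\eta d^2)$ and $n\eta^2d^2\ge\frac49\ep^2\log^2n$, so
$\PP(E)\le o(1)e^{-ng(\eta)}$.

\smallskip
This proves \eqref{eq:keep}. Since $g(\eta)\ge2\eta^2$ and $C>2$, it follows that
$G_n\in\mathscr K_n$ for large $n$. Now let $\mu\uparrow m$ so slowly that
\eqref{eq:keep} and \eqref{eq:gain} persist. Together with Section \ref{sec-low},
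this proves {\bf(i)}.

\subsection{The Remaining Values of $\pmb\alpha$}
{\bf(ii)} By \eqref{eq:Reeve}, $F_n\in\mathscr K_n$ and $S_n\ge-\log2$. Lemma
\ref{lem-one} and $g(\ep_n)\ge2\ep_n^2$ give $S_n\le4n\ep_n^4-\log2+o(1)$.

{\bf(iii)} Take $b=\sqrt{2\log(C/2)/n}$. Lemma \ref{lem-lin} with $\tau=0$ shows
that $G^b\in\mathscr K_n$ for large $n$; at levels $\eta\le b/2$ the requirement in
\eqref{eq:class} is trivial. Fix $q_1$ with $q_\ep<q_1<\min(\frac12,1-\ep)$. For
$q\le q_1$, \eqref{eq:der} gives
$$
K(q,\ep-bx)\ge g(\ep)+4\ep b\big(\tfrac12-q_1\big).
$$
For small $b$ the convex function $K(\cdot,\ep-b)$ has positive slope at $q_1$. So
for $q\ge q_1$,
$$
K(q,\ep-bx)\ge K(q_1,\ep-b)\to K(q_1,\ep)>g(\ep).
$$
By \eqref{eq:lin}, $\varliminf S_n/\sqrt n>0$.

The converse is the classical change of measure of \cite{Bah,Str}. Let $F^p$ have
density $2p$ on $[0,\frac12]$ and $2(1-p)$ on $(\frac12,1]$. Choose $A$ with
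$Ce^{-2A^2}\le\frac14$, and put $p=q_\ep$ and $p'=p+\ep+2A/\sqrt n$. For
$G\in\mathscr K_n$, the event
$$
\big\{|G(\tfrac12)-p|\le A/\sqrt n,\ \ |F_n(\tfrac12)-p|\le1/\sqrt n\big\}
$$
has probability at least $\frac12$ under $F^p$, by \eqref{eq:class} and Chebyshev's
inequality. On this event $\|G-F^{p'}\|>\ep$, and the likelihood ratio of $F^{p'}$
to $F^p$ is at least $\exp(-ng(\ep)-O(\sqrt n))$. Hence $S_n=O(\sqrt n)$. \qed

\appendix
\section{\bf Reduction to functions of $\pmb{F_n}$}

Reductions to invariant estimators of a distribution function are known; see
\cite{YP}. We need one that preserves the risk at two levels together. The proof
uses Ramsey's theorem to make a randomized procedure depend on order only, a device
also used in \cite{ALMM}.

\begin{theorem}\label{theo-A}
Inequality \eqref{eq:red} holds for every $n\ge2$ and every estimator $G$.
\end{theorem}

\begin{proof}
Replace $G(t)$ by $\sup_{s\le t}G(s)$, truncated to $[0,1]$, and set $G(1)=1$. This
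does not increase $\|G-F\|$ for any $F$. So we may assume that $G$ is a distribution
function. (For the same reason, all estimators constructed above can be taken to be
distribution functions.)

Fix $\delta\in(0,1)$. Choose disjoint intervals $\Lambda_1<\Lambda_2<\cdots$ in
$[0,1]$, with right endpoints $t_1,t_2,\dots$. Consider any $2n-1$ integers
$$
k_1<l_1<k_2<\dots<l_{n-1}<k_n.
$$
Draw independently one uniform point from each $\Lambda_{k_j}$, and present these
points to $G$ in uniformly random order. Record the law of the vector
$$
\big(\delta\lfloor G(t_{l_j})/\delta\rfloor\big)_{1\le j\le n-1}.
$$
These laws live on a fixed finite set. So finitely many total variation balls of
radius $\delta^2$ cover them. By Ramsey's theorem there are an infinite set of
integers and a law $\nu$ such that every $(2n-1)$-subset of that set yields a law
within $\delta^2$ of $\nu$. Discard the other intervals and renumber.

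Let $N\ge2/\delta$, and let $F$ be the equal mixture of the uniform laws on
$\Lambda_1,\dots,\Lambda_N$. Then $F$ is continuous and $F(t_l)=l/N$. The ordered
values $U_j$ of $F(\xi_1),\dots,F(\xi_n)$ are uniform order statistics. The $j$th
smallest observation lies in $\Lambda_{k_j}$, where $k_j=\lceil NU_j\rceil$. With
probability tending to $1$ as $N\to\infty$, we have $k_{j+1}\ge k_j+2$ for all $j$.

Condition on such a vector $(k_j)$. The sample is then distributed as in the
experiment above. Let $\Gamma$ and $\Gamma'$ be the recorded vectors for
$l_j=k_j+1$ and for $l_j=k_{j+1}-1$. Then $\Gamma_j\le\Gamma'_j$, and their
conditional means differ by at most $2\delta^2$. A nonzero difference is at least
$\delta$, so $\Gamma=\Gamma'$ with conditional probability at least $1-2n\delta$.

If $\Gamma=\Gamma'$ and $\|G-F\|\le\eta$, then
$$
\Gamma_j\le\frac{k_j+1}N+\eta,\qquad
\Gamma_j+\delta\ge\frac{k_{j+1}-1}N-\eta,\qquad 1\le j\le n-1.
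$$
These inequalities involve only $\Gamma$ and $(k_j)$. At a cost of $\delta^2$ in
probability, we may replace $\Gamma$ in them by a vector $c$ with law $\nu$,
independent of the sample. They then imply $U_j\ge c_j-\eta-2\delta$ and
$U_{j+1}\le c_j+\eta+2\delta$ for all $j$. Letting $N\to\infty$, we obtain for every
$\eta>0$
$$
R_n(G,\eta)\ge\int\Pi(c,\eta+2\delta)\,\nu(dc)-2n\delta-\delta^2.
$$
Each $U_j$ has density at most $n$, so
$\Pi(c,\eta+2\delta)\ge\Pi(c,\eta)-4n^2\delta$. The law $\nu$ does not depend on
$\eta$. Take the weighted sum at $\eta_1,\eta_2$ and let $\delta\to0$.
\end{proof}

\end{document}
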